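\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{{\cal M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\LARGE Rank-one matrix estimation with heavy-tailed priors:\\ Beating the spectral threshold, and a limit to channel universality.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a rank-one matrix observed element-wise through a noisy channel, when the factor has i.i.d.\ entries from a fixed centered prior of unit variance. Efficient algorithms are expected to see the channel only through its Fisher information $\lambda$, and to stop at the spectral threshold $\lambda=1$. We examine both expectations for heavy-tailed priors. If the prior has a finite moment of order above two and a tail heavier than $t^{-\alpha}$ for some $\alpha<4$, an $O(n^3)$ algorithm finds a vector correlated with the signal for every regular channel and every $\lambda>0$. For the borderline tail $\gamma t^{-4}\log t$ and Gaussian noise, polynomial time suffices, with success probability arbitrarily close to one, as soon as $\lambda(1+\gamma/4)>1$. This condition cannot be improved uniformly over such priors, even with unlimited computation. For symmetric borderline priors with large $\gamma$ we give two channels with equal Fisher information that behave differently. Through one, the signal is detected in polynomial time. Through the other, polynomials of degree $o(\log^2n/\log\log n)$ fail to detect it, although a quasi-polynomial test succeeds.
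\end{abstract}

\section{Introduction}

Low-rank matrix estimation is one of the few high-dimensional problems for which there is a precise prediction of what efficient algorithms can do. In this paper we test that prediction on priors with heavy tails.

We use the rank-one model of Lesieur, Krzakala and Zdeborov\'a \cite{LKZ}. The matrix to be estimated is
\begin{equation}
W=\frac{1}{\sqrt n}\,xx^\top ,
\end{equation}
where $x_1,\dots,x_n$ are i.i.d.\ with mean $0$ and variance $1$. For $i\le j$ we observe independent outputs $Y_{ij}=Y_{ji}$ drawn from $P_{\rm out}(\cdot\,|w_{ij})$. The prior and the channel are known and do not depend on $n$. We call the channel \emph{regular} if it is differentiable in quadratic mean at $w=0$, with Fisher information $\lambda=1/\Delta\in(0,\infty)$.

The \emph{overlap} of a unit vector $u$ is $\la u,x\ra^2/n$. \emph{Weak recovery} means finding $u$ whose overlap exceeds a positive constant. \emph{Detection} means distinguishing the model from the null model $W=0$.

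In \cite{LKZ}, approximate message passing (AMP) is linearized around its uniform fixed point. The result is a spectral method on the Fisher score matrix, with threshold $\lambda=1$. This threshold involves only the variance of the prior and the Fisher information of the channel, and it is widely regarded as the limit of efficient estimation. We ask whether these two numbers really are enough for every fixed prior.

\subsection{Examples}

The priors below have finite variance. The signal is therefore dense, in the sense that any $o(n)$ coordinates carry a vanishing fraction of $|x|^2$.

\begin{itemize}
\item \emph{Power tails.} For some $p>2$, some $\alpha<4$ and all large $t$,
\begin{equation}\label{power}
\E|x_1|^p<\infty,\qquad \PP(|x_1|\ge t)\ge t^{-\alpha}.
\end{equation}
This includes normalized Student laws with between two and four degrees of freedom.
\item \emph{Borderline tails.} For some $\gamma>0$, as $t\to\infty$,
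\begin{equation}\label{border}
\PP(|x_1|>t)=(\gamma+o(1))\,t^{-4}\log t .
\end{equation}
\item \emph{The Gaussian channel.} Here $y=\sqrt\lambda\,w+{\cal N}(0,1)$.
\item \emph{The binary channel.} Here $y=\pm1$, and its mean is $\sqrt\lambda\,w$ clipped to $[-\frac12,\frac12]$. This is the block model channel of \cite{LKZ} at edge density $1/2$. Some clipping is unavoidable when the prior is unbounded.
\end{itemize}
Both channels have Fisher information $\lambda$.

\subsection{Contribution and closely related work}

We prove three results. Under (\ref{power}) there is no threshold for efficient weak recovery, whatever the regular channel (Theorem~\ref{thA}). Under (\ref{border}), with Gaussian noise, polynomial time reaches $\lambda=1/(1+\gamma/4)$, and this constant is optimal over the class (Theorem~\ref{thB}). For symmetric priors satisfying (\ref{border}) with large $\gamma$, a low-degree bound separates the binary channel from the Gaussian one at equal Fisher information (Theorem~\ref{thC}). As far as we know, these are the first polynomial-time algorithms that beat the spectral threshold for a fixed centered i.i.d.\ prior of finite variance.

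The spectral transition goes back to \cite{BBP,BGN}, and its version for non-Gaussian noise is in \cite{PWBM}. Channel universality of the mutual information was proved for light-tailed priors in \cite{KXZ}. For Gaussian noise, the mutual information is known for every prior of finite variance \cite{LM}. That formula determines when estimation is statistically possible in our setting, but it gives no algorithm.

Evidence that $\lambda=1$ is a computational barrier comes from low-degree polynomials \cite{KWB,SW}. See \cite{MW,FJSW} for their relation to AMP and \cite{NW} for the present state of the detection problem. Kunisky \cite{Kun} proved that such bounds are universal across channels. The bounds of \cite{KWB,SW,Kun} assume light-tailed priors, so our results do not contradict them. They show that a tail assumption is needed.

It is well known that spectral methods can be beaten when the signal is sparse or nearly sparse, with a law that depends on $n$ \cite{JL,Ma,DM}. We borrow thresholded power iteration from that literature \cite{Ma}, and the enumeration of a few starting coordinates from \cite{AKS,DKWB}. There the large coordinates are the signal. Here they only start a cascade, which must cross every scale before the overlap becomes positive. Bootstrap percolation on power-law graphs \cite{AF} has a similar mechanism. We also use Gaussian conditioning \cite{BM,SER} and the conditional low-degree method \cite{FP}.

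\section{State evolution and algorithms}

\subsection{State evolution near the uniform fixed point}

The state evolution of \cite{LKZ} is $q^{t+1}=\M(\lambda q^t)$, where
\begin{equation}
\M(s)=\E\big[\E[x_1\,|\,\sqrt s\,x_1+g]^2\big],\qquad g\sim{\cal N}(0,1).
\end{equation}
The best linear estimator contributes $s+o(s)$ to $\M(s)$. In addition, coordinates larger than $2\sqrt{\log(1/s)/s}$ stand out from the noise. For a borderline tail the two contributions have the same order.

\begin{proposition}\label{slope}
For a symmetric prior satisfying (\ref{border}), $\M(s)/s\to1+\gamma/4$ as $s\to0$.
\end{proposition}

The uniform fixed point is thus unstable when $\lambda(1+\gamma/4)>1$. This does not yet give an algorithm. A random start has overlap of order $1/n$, and at that level none of the $n$ coordinates is large enough to stand out. We start instead from guessed large coordinates, whose overlap is about $n^{-1/2}$ or more, and control the iteration from there up to a constant.

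\subsection{Summary of the algorithm for power tails}

Truncating, centering and rescaling the score of a regular channel gives a statistic $S$ with $|S|\le1$ whose mean satisfies
\begin{equation}\label{phi}
\varphi(w):=\E[S(y)|w]=\kappa w+o(w),\qquad\kappa>0 .
\end{equation}
We use nothing else about the channel. In particular $\varphi$ may be useless at large $w$, so we pass from large coordinates to large coordinates through ordinary ones. Write $S_{ij}=S(Y_{ij})$.

The constants $\eta,\beta,q_*,C_1$ are chosen in Appendix~A. Set $q_0=n^{-1/2}$ and $q_{\ell+1}=q_\ell^\beta$, and let $\ell_*$ be the first index with $q_{\ell_*}>q_*$. Fix disjoint sets of indices $I_0,J_0,I_1,J_1,\dots,I_{\ell_*}$ with $|I_0|=n/2$ and $|J_\ell|=|I_{\ell+1}|=n_\ell:=q_\ell^\eta n$. We ignore rounding.

For each $i_0\in I_0$, start from the coordinate vector $v=e_{i_0}$. For $\ell=0,\dots,\ell_*-1$ compute
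\begin{align*}
m_j&=\frac1{|v|}\sum_{a\in I_\ell}S_{ja}v_a, && j\in J_\ell,\\
B_i&=\frac1{C_1\sqrt{n_\ell}}\sum_{j\in J_\ell}S_{ij}m_j, && i\in I_{\ell+1},
\end{align*}
and replace $v$ by the vector on $I_{\ell+1}$ with entries ${\rm sign}(B_i)\one\{|B_i|\ge q_\ell^{-\eta}\}$. Discard runs that reach $v=0$. Among the final vectors, normalized to unit length, return the one maximizing $\sum_{i\ne j}S_{ij}u_iu_j$.

\begin{theorem}\label{thA}
Assume (\ref{power}) and let the channel be regular, with any $\lambda>0$. The algorithm runs in time $O(n^3)$, and with probability tending to one its output has overlap at least $q_*/2>0$.
\end{theorem}

\subsection{Summary of the algorithm for borderline tails}

For borderline tails each step gains only a constant factor, so we cannot use fresh data at every step. We consider the Gaussian channel. By adding noise we may split the data into two copies
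\begin{equation}\label{split}
Y=\sqrt{\lambda/n}\,xx^\top+Z,\qquad Y'=\sqrt{\lambda'/n}\,xx^\top+Z' .
\end{equation}
Here $Z,Z'$ are independent GOE matrices with off-diagonal variance one, $\lambda'>0$ is arbitrarily small, and $\lambda$ has been reduced by $\lambda'$.

The algorithm grows an orthonormal family $V=(v_1,\dots,v_k)$. Let $P_j$ be the projection on the orthogonal complement of $v_1,\dots,v_j$. The constants $\eta,R,k_0$ are chosen in Appendix~B. For every vector $v_1$ with $k_0$ nonzero entries $\pm k_0^{-1/2}$, repeat the following steps $\lceil\log_Rn\rceil$ times.
\begin{enumerate}
\item For each new $v_j$, set $y_j=P_jYv_j+(I-P_j)g_j'$, with a fresh $g_j'\sim{\cal N}(0,I_n)$.
\item Let $\hat a\hat a^\top$ be the top eigencomponent of $V^\top Y'V/\sqrt{\lambda'n}$, and let $\hat b=\hat a/|\hat a|$.
\item Form
\begin{equation}\label{ydef}
y=\sum_{j\le k}\hat b_j\big[y_j+\sqrt{\lambda n}\,\hat a_j(I-P_j)V\hat a\big].
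\end{equation}
\item Let $h$ be $y$ with all entries of modulus below
$\tau=(2+8\eta)\sqrt{\log(1/(\lambda|\hat a|^2))}$
set to zero. Add two vectors to $V$ so that its span contains $y$ and $h$.
\end{enumerate}
If a step is undefined, add two arbitrary orthonormal vectors. At the end, choose the run in which $V^\top Y'V$ has the largest top eigenvalue, and return $V$ times the corresponding unit eigenvector.

\begin{theorem}\label{thB}
Consider the Gaussian channel.

(a) Assume (\ref{border}) and $\lambda(1+\gamma/4)>1$. For every $\varepsilon>0$ there are $q>0$ and a polynomial-time algorithm that, for large $n$, reaches overlap $q$ with probability at least $1-\varepsilon$. There is also a polynomial-time test with total error at most $\varepsilon$. The exponent of the running time depends on the prior, $\lambda$ and $\varepsilon$.

(b) For all $\gamma,\varepsilon>0$ there is a symmetric prior satisfying (\ref{border}) such that, when $\lambda(1+\gamma/4+\varepsilon)<1$, the expected overlap of every estimator tends to zero.
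\end{theorem}

\subsection{Remark about spectral algorithms}

With GOE noise, the law of the spectrum of $Y$ and of the overlaps of its eigenvectors depends on $x$ only through $|x|$. The leading eigenvector is therefore uninformative for $\lambda<1$ under all our priors \cite{BGN}. Linearizing AMP reproduces this threshold, because it linearizes the denoiser at a fixed value of $x_i$. The additional term in Proposition~\ref{slope} comes from values that diverge as $s\to0$, which the linearization does not see.

\section{Phase diagram and dependence on the channel}

The algorithm of Theorem~\ref{thB} starts from a bounded number of coordinates of size $(n\log n)^{1/4}$. Between two of them $|w_{ij}|$ has order $\sqrt{\log n}$, a range about which the Fisher information says nothing. We now show that this matters.

Let ${\sf P}$ be the law of $Y$ and ${\sf Q}$ its law when $W=0$. For an event ${\cal E}$ determined by $x$, put
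\[
{\rm Adv}_D({\cal E})=\sup_{\deg f\le D}\frac{\E_{\sf P}[f(Y)|{\cal E}]}{\sqrt{\E_{\sf Q}f(Y)^2}} .
\]
Suppose that ${\rm Adv}_D({\cal E})$ stays bounded and $\PP({\cal E})$ stays away from zero. Then no polynomial of degree $D$ \emph{strongly separates} ${\sf P}$ from ${\sf Q}$, that is, has means that differ by much more than both standard deviations. For $D\gg\log n$ this is the usual evidence that detection is hard \cite{KWB,FP}.

\begin{theorem}\label{thC}
Consider the binary channel and a symmetric prior satisfying (\ref{border}).

(a) If $\lambda\le1/24$ and $\lambda^2\gamma\le10^{-4}$, there are events ${\cal E}$ with $\PP({\cal E})\ge1-2400\lambda^2\gamma$ for large $n$ such that, for $D=o(\log^2n/\log\log n)$,
\[
{\rm Adv}_D({\cal E})^2\le\PP({\cal E})^{-2}(1-12\lambda)^{-1/2}+o(1).
\]

(b) If $\lambda\gamma>32$, a test running in time $n^{O(\log n)}$ has error tending to zero.
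\end{theorem}

For a symmetric prior with large $\gamma$ we obtain the following picture.
\begin{itemize}
\item For $\lambda<1/(1+\gamma/4)$ the uniform fixed point is stable. For suitable priors, weak recovery through the Gaussian channel is impossible up to a point arbitrarily close to this value.
\item For $1/(1+\gamma/4)<\lambda<1$ the leading eigenvector is uninformative, but weak recovery and detection through the Gaussian channel take polynomial time.
\item The second region contains the window $32/\gamma<\lambda\le10^{-2}/\sqrt\gamma$. In this window, detection through the binary channel is possible in quasi-polynomial time, but low-degree polynomials fail.
\end{itemize}
For instance, take $\lambda=40/\gamma$ and let $\gamma$ grow. Both $\PP({\cal E})$ and the bound in (a) then tend to one, while the Gaussian problem remains easy. The contrast is also visible within the low-degree method. For the Gaussian channel in the same window, ${\rm Adv}_D({\cal E})$ diverges already for some $D=O(\log n)$ (Appendix~D).

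Theorem~\ref{thC}(a) concerns detection by low-degree polynomials. It is not a lower bound against all polynomial-time algorithms.

\section{Conclusions and perspectives}

For a fixed prior, the variance and the Fisher information need not determine what can be done efficiently. Power tails of index below four remove the threshold for every regular channel. Borderline tails lower it by an explicit factor for Gaussian noise, and there the low-degree threshold for detection depends on more than the Fisher information.

We have not determined the best mean squared error reachable in polynomial time, nor the exact threshold of the binary channel. A lower bound for weak recovery through that channel, and the case of higher rank, are also open.

\section*{Appendix A}

We prove Theorem~\ref{thA}. Finite variance forces $\alpha>2$. Choose $\eta>0$ and $\beta<1$ with
\[
\tfrac\eta2+\alpha(\tfrac14+\eta)<1,\qquad
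\eta+\tfrac12(\alpha-2)(1+3\eta)<\beta .
\]
Constants $c,C>0$ depend only on these, the prior and the channel. We choose $q_*$ last, small enough for what follows. In particular $\sum_{\ell<\ell_*}2q_\ell^\eta\le1/2$, so the sets fit in $\{1,\dots,n\}$. There are $O(\log\log n)$ layers, and each run costs $O(n^2)$.

\emph{Properties of the signal.} Let $M=n^{(1/2-1/p)/2}$. With probability $1-o(1)$ the following hold for all $\ell$.
\begin{enumerate}
\item $\max_i|x_i|\le n^{1/p}$ and $|x|^2\le2n$. Some $i_0\in I_0$ has $|x_{i_0}|\ge n^{1/4}$.
\item The sums of $x_j^2$ over $J_\ell$ and over $I_{\ell+1}$ are $(1+o(1))n_\ell$, and the terms with $|x_j|>M$ contribute $o(n_\ell)$.
\item For $C\le u\le n^{1/4+\eta}$, at least $cn_\ell u^{-\alpha}$ indices of $I_{\ell+1}$ have $|x_i|\ge u$.
\end{enumerate}
Item 1 follows from (\ref{power}). Item 2 fails with probability $n^{-c}$ per layer, because $\E|x_1|^p<\infty$. For item 3, apply Chebyshev's inequality at dyadic $u$; the means are at least $n^c$ by the choice of $\eta$. We condition on such an $x$.

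By (\ref{phi}) and boundedness, $|\varphi(w)|\le C|w|$ for all $w$. If $|x_j|\le M$ then $w_{ij}\to0$ uniformly in $i$. Hence, uniformly in $i$ and $a$,
\begin{equation}\label{two}
\sum_{j\in J_\ell}\varphi(w_{ij})\varphi(w_{ja})=(1+o(1))\,\kappa^2\,\frac{n_\ell}{n}\,x_ix_a .
\end{equation}

\emph{One step.} Call a nonzero $v$ on $I_\ell$ good if $A=\la x,v\ra$ satisfies
\[
A\ge\sqrt{nq_\ell}\,|v|,\qquad\sum_a|x_av_a|\le2A .
\]
Replacing $x$ by $-x$ if necessary, $e_{i_0}$ is good. We show that a good $v$ produces a good $v'$, except with probability $n^{-c}$. Write $q=q_\ell$, $\theta=q^\eta$ and $L=q^{-\eta}$. The entries read in this step have not been read before in this run.

Given $v$, the $m_j$ are independent, with means $|\bar m_j|\le C|x_j|$ and $1$-sub-Gaussian fluctuations. Thus $|m|\le C_1\sqrt{n_\ell}$ except with probability $e^{-n_\ell}$, and this defines $C_1$. By (\ref{two}),
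\[
\sum_j\varphi(w_{ij})\bar m_j=(1+o(1))\kappa^2\theta x_iA/|v| .
\]
By Hoeffding's inequality, except with probability $n^{-1}$, all $i$ satisfy
\[
\Big|\sum_j\varphi(w_{ij})(m_j-\bar m_j)\Big|\le C|x_i|\sqrt\theta\log n .
\]
This is negligible, because $A/|v|\ge n^{1/4}$ and $\theta\ge n^{-\eta/2}$. Therefore, given $m$,
\[
B_i=(1+o(1))\rho x_i+\zeta_i,\qquad
\rho=\frac{\kappa^2\sqrt\theta\,A}{C_1|v|\sqrt n}.
\]
The $\zeta_i$ are independent, centered and $1$-sub-Gaussian, and $c\sqrt{\theta q}\le\rho\le C$. Put $t=L/\rho$, so that
\[
cq^{-\eta}\le t\le Cq^{-(1+3\eta)/2}.
\]
By item 3, at least $N:=cn_\ell t^{-\alpha}\ge n^{c}$ indices of $I_{\ell+1}$ have $|x_i|\ge2t$.

Call $i$ bad if $|\zeta_i|>L/4$. The sum of $1+|x_i|$ over bad indices has mean and variance at most $Cn_\ell e^{-L^2/32}$, which is at most $N/200$ when $q_*$ is small. So this sum is at most $N/100$, except with probability $O(1/N)$.

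An index that is not bad is selected if $|x_i|\ge2t$. If it is selected, then $|x_i|\ge t/2$ and $v_i'={\rm sign}(x_i)$. Let $k$ be the number of selected indices that are not bad, and $G$ the sum of their $|x_i|$. Then $k\ge0.99N$ and $G\ge kt/2$. It follows that
\[
\la x,v'\ra\ge0.9G,\quad\sum_i|x_iv_i'|\le1.1G,\quad|v'|^2\le2k .
\]
Consequently, for small $q_*$,
\[
\frac{\la x,v'\ra^2}{|v'|^2}\ge\frac{kt^2}{10}\ge cn\theta t^{2-\alpha}\ge nq^\beta .
\]
Thus $v'$ is good. By induction, the run from $i_0$ ends with overlap at least $q_*$, with probability $1-o(1)$.

\emph{Selection.} No run reads an entry with both indices in $I_{\ell_*}$. Dominated convergence gives $n\,\E(\varphi(w_{12})-\kappa w_{12})^2\to0$. So the off-diagonal part of $\varphi(W)-\kappa W$ has Frobenius norm $o(\sqrt n)$ in probability. Also $\max_iw_{ii}=o(\sqrt n)$. By Hoeffding's inequality and a union bound, all normalized candidates satisfy
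\[
\sum_{i\ne j}S_{ij}u_iu_j=\kappa\la x,u\ra^2/\sqrt n+o(\sqrt n).
\]
The maximizer therefore has overlap at least $q_*-o(1)$. \hfill$\square$

\section*{Appendix B}

We prove Theorem~\ref{thB}(a). Take $\lambda'$ so small that $\lambda(1+\gamma/4)>1$ still holds in (\ref{split}). We choose $\eta$ small, then $q_*$ small, then $k_0$ large. The constant $C_0$ depends only on $\gamma$. Other constants $C$ may depend on the prior, $\eta$, $\lambda$ and $\lambda'$. In a given run, set
\[
a_j=\la x,v_j\ra/\sqrt n,\qquad Q=\sum_{j\le k}a_j^2,\qquad b=a/\sqrt Q .
\]
The quantity $Q$ never decreases. We show that in one of the runs it is multiplied by at least a fixed $R>1$ in every round, until it exceeds $q_*$.

\emph{Step 1: the start.} Let $t_0^4=\gamma n\log n/(8k_0)$. The number of indices with $|x_i|>t_0$ is binomial with mean $(2+o(1))k_0$. It is at least $k_0$ with probability at least $1-2/k_0-o(1)$. In that case some starting vector has
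\[
Q\ge Q_0:=k_0t_0^2/n=K\sqrt{\log n/n},\qquad K^2=\gamma k_0/8 .
\]
We follow this run.

\emph{Step 2: the vector $y$.} Let ${\cal F}_j$ be generated by $x$, $Z'$, and $Zv_i,g_i'$ for $i\le j$. The vector $v_j$ is ${\cal F}_{j-1}$-measurable. Given ${\cal F}_{j-1}$, the matrix $P_{j-1}ZP_{j-1}$ is a GOE matrix on the range of $P_{j-1}$. Hence
\[
g_j:=P_jZv_j+(I-P_j)g_j'
\]
is standard Gaussian and independent of ${\cal F}_{j-1}$, and $y_j=\sqrt\lambda\,a_jP_jx+g_j$. Each $a_j$ is ${\cal F}_{j-1}$-measurable. So on an enlarged space there is a standard Brownian motion ${\sf B}$ in $\R^n$, independent of $x$, with $\sum_{j\le k}a_jg_j={\sf B}(Q)$ for every $k$.

The matrix $G=(g_1,g_2,\dots)$ has $O(\log n)$ columns. With probability $1-o(1)$, its rows have norm $O(\sqrt{\log n})$, and
\[
\|G\|_{\rm op}\le(1+o(1))\sqrt n,\qquad|G^\top x|\le\sqrt n\log n .
\]
We also assume $|x|^2=(1+o(1))n$.

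Given $x$, $Z$ and the $g_j'$, each new vector depends on $Z'$ only through the current $V^\top Z'V$. The new entries of this matrix are orthogonal linear functionals of $Z'$. So $V^\top Z'V$ is the $k\times k$ corner of a GOE matrix. With probability $1-o(1)$ its norm is at most $k\log\log n$ for all $k$, and then
\begin{equation}\label{cal}
\|\hat a\hat a^\top-aa^\top\|_F\le Ck\log\log n/\sqrt n .
\end{equation}

Suppose inductively that $Q\le q_*$, and that $Q$ has grown by a factor at least $R$ in each earlier round. With $z=Q/Q_0\ge1$ we then have $k=O(1+\log z)$. Changing the sign of $\hat a$ only changes the sign of $y$. By (\ref{cal}) we may therefore assume
\[
|\hat b-b|+\big||\hat a|^2/Q-1\big|=O\Big(\frac{\log\log n}{\sqrt{z\log n}}\Big).
\]
Since $(I-P_j)x=\sqrt n(I-P_j)Va$, equation (\ref{ydef}) becomes
\begin{equation}\label{ydec}
y=\sigma x+\sum_j\hat b_jg_j+e ,
\end{equation}
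where $\sigma=\sqrt\lambda\la\hat b,a\ra=(1+o(1))\sqrt{\lambda Q}$ and
\[
e=\sqrt{\lambda n}\sum_j\hat b_j(I-P_j)V(\hat a_j\hat a-a_ja).
\]
By Cauchy--Schwarz and (\ref{cal}), $|e|\le Ck\log\log n$. Hence
\begin{equation}\label{esmall}
|e|^2=o(z^2\log n)=o(nQ^2).
\end{equation}
Moreover
\begin{equation}\label{sup}
\Big\|\sum_j\hat b_jg_j-\frac{{\sf B}(Q)}{\sqrt Q}\Big\|_\infty
=O\Big(\frac{\log\log n}{\sqrt z}\Big)=o\Big(\sqrt{\log\tfrac1Q}\Big).
\end{equation}
For the last equality, treat $z\le n^{1/4}$ and $z>n^{1/4}$ separately.

\emph{Step 3: estimates at all scales.} Consider the grid $Q_m=Q_0(1+\eta)^m\le q_*$. For each $m$ put
\[
s=\lambda Q_m,\qquad\Lambda=\log(1/s),\qquad t=\sqrt{\Lambda/s}.
\]
Let $H=\{i:(2+13\eta)t\le|x_i|\le t/\eta\}$. By (\ref{border}),
\begin{equation}\label{tail2}
\E[x_1^2;|x_1|>u]\sim2\gamma u^{-2}\log u\qquad(u\to\infty).
\end{equation}
Since $\log t\sim\Lambda/2$, the sum $\sum_Hx_i^2$ has mean at least $(\gamma/4-C_0\eta)ns$. Its variance divided by its squared mean is at most
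\[
C\Lambda/(ns^2)\le CK^{-2}(1+\eta)^{-2m}.
\]
Enlarge $C_0$ and take $k_0$ large. Then, except with probability $\varepsilon/4$, all $m$ satisfy
\begin{equation}\label{band}
\sum_{i\in H}x_i^2\ge(\gamma/4-C_0\eta)ns .
\end{equation}

Let $\xi_i=\sup_{Q'\le(1+\eta)Q_m}|{\sf B}_i(Q')|/\sqrt{Q_m}$. By reflection, $\PP(\xi_i>u)\le4e^{-u^2/(2+2\eta)}$. Call $i$ bad if
\[
\xi_i>(2+2\eta)\sqrt\Lambda,\quad\text{or}\quad|x_i|\ge\eta t\ \text{and}\ \xi_i>\eta\sqrt\Lambda .
\]
The first event has probability at most $4s^{2+2\eta}$, and the second at most $Cs^{2+\eta^2/3}$. So the sum of $\Lambda+\xi_i^2$ over bad indices has mean at most $Cns^{2+\eta^2/4}$. Apply Markov's inequality and sum over the geometric grid. For small $q_*$, except with probability $\varepsilon/4$, all $m$ satisfy
\begin{equation}\label{bad}
\sum_{i\ \rm bad}(\Lambda+\xi_i^2)\le ns^{2+\eta^2/8}.
\end{equation}

\emph{Step 4: the gain.} Let $Q_m\le Q<(1+\eta)Q_m$. For small $q_*$,
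\[
1-o(1)\le\frac{\sigma t}{\sqrt\Lambda}\le1+\eta,\qquad
2+7\eta\le\frac{\tau}{\sqrt\Lambda}\le2+9\eta .
\]
The new span contains $u=\sigma y+h/\sigma$, so $nQ_{\rm new}\ge2\la x,u\ra-|u|^2$. Write $y(i)$ for the coordinates of $y$, and set $r_i=y(i)-\sigma x_i$ and $T=\{i:|y(i)|\ge\tau\}$. Expanding,
\begin{multline}\label{gain}
2\la x,u\ra-|u|^2=2\sigma\la x,y\ra-\sigma^2|y|^2\\
+\sigma^{-2}\sum_{i\in T}\big[(1-2\sigma^2)y(i)^2-2y(i)r_i\big].
\end{multline}
By (\ref{ydec}), (\ref{esmall}) and the bounds on $G$, we have $\la x,y\ra=(1+o(1))\sigma n$ and $|y|\le(1+\sigma+o(1))\sqrt n$. The first two terms on the right of (\ref{gain}) thus sum to at least $(1-\eta)ns$.

Call $i$ ordinary if it is not bad and $|e_i|\le\eta\sqrt\Lambda$. By (\ref{sup}), $|r_i|\le\xi_i+|e_i|+o(\sqrt\Lambda)$. For ordinary indices this has three consequences.
\begin{itemize}
\item If $|x_i|<\eta t$, then $|y(i)|<(2+5\eta)\sqrt\Lambda$, so $i\notin T$.
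\item If $|x_i|\ge\eta t$, then $|r_i|\le3\eta\sqrt\Lambda$. If also $i\in T$, its bracket in (\ref{gain}) is at least $(1-4\eta)y(i)^2$.
\item If $i\in H$, then $i\in T$ and $y(i)^2\ge(1-4\eta)\sigma^2x_i^2$.
\end{itemize}
Every bracket is at least $-2r_i^2$, and $\sigma^2x_i^2\le C\Lambda$ on $H$. At most $|e|^2/(\eta^2\Lambda)$ indices have $|e_i|>\eta\sqrt\Lambda$. By (\ref{esmall}) and (\ref{bad}), the indices that are not ordinary therefore cost at most
\[
Cns^{2+\eta^2/8}+C|e|^2\le\eta ns^2
\]
in the sum of the brackets. Combining this with (\ref{band}) and enlarging $C_0$, we obtain
\begin{equation}\label{final}
2\la x,u\ra-|u|^2\ge(1+\gamma/4-C_0\eta)\,ns .
\end{equation}
So $Q_{\rm new}\ge RQ$ with $R=\lambda(1+\gamma/4-C_0\eta)/(1+\eta)$, and $R>1$ for small $\eta$. For large $k_0$ and $n$, this run ends with $Q\ge q_*$ with probability at least $1-3\varepsilon/4$.

\emph{Step 5: selection.} There are at most $(2n)^{k_0}$ runs. In each of them $V^\top Z'V$ is a GOE matrix of size $O(\log n)$. With probability $1-o(1)$ all these matrices have norm $O(\sqrt{\log n})$. Since
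\[
V^\top Y'V=\sqrt{\lambda'n}\,aa^\top+V^\top Z'V,
\]
the returned vector has overlap at least $q_*-o(1)$. Under the null model the largest eigenvalue is $O(\sqrt{\log n})$, so comparing it with $n^{1/4}$ gives the test. \hfill$\square$

\section*{Appendix C}

\emph{Proof of Proposition~\ref{slope}.} For the lower bound, apply Steps 3 and 4 of Appendix~B with $\lambda=1$, a fixed $Q\le q_*$, and $y=\sqrt Q\,x+{\sf B}(Q)/\sqrt Q$. Each $u_i$ is then a function of $y(i)$, so $\E[2x_iu_i-u_i^2]\le\M(Q)$. The law of large numbers and (\ref{final}) give
\[
\M(Q)\ge(1+\gamma/4-C_0\eta)\,Q/(1+\eta).
\]

For the upper bound, let $\Lambda=\log(1/s)$, $t=\sqrt{\Lambda/s}$ and $y_0=(2-\eta)\sqrt\Lambda$. In this proof $x,x'$ are independent scalar samples from the prior, and ${\cal D}y$ is the standard Gaussian measure. With $L_x(y)=e^{\sqrt sxy-sx^2/2}$,
\[
\M(s)=\int\frac{(\E[xL_x(y)])^2}{\E L_x(y)}\,{\cal D}y .
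\]
The denominator is at least $e^{-s/2}$ by Jensen's inequality. Write $\E[xL_x]=N_1+N_2$, according to whether $|x|\le t$ or $|x|>t$. By symmetry of the prior,
\begin{align*}
\int N_1^2\,{\cal D}y&=\E[xx'\sinh(sxx');\,|x|,|x'|\le t]\\
&\le s+s^3e^{st^2}\E[x^4;|x|\le t]^2=s+O(s^2\Lambda^4).
\end{align*}
Next, $|N_2(y)|\le e^{y^2/2}\E[|x|;|x|>t]\le Cs^{3/2}e^{y^2/2}$. Therefore
\[
\int_{|y|\le y_0}N_2^2\,{\cal D}y\le Cs^3y_0e^{y_0^2/2}=o(s).
\]
The region $|y|\le y_0$ thus contributes at most $s+o(s)$.

The remaining region contributes at most $\E[x^2;|\sqrt sx+g|>y_0]$, which is bounded by
\begin{multline*}
\E[x^2;|x|>(2-2\eta)t]+\PP(|g|>(2-2\eta)\sqrt\Lambda)\\
+\E[x^2;|x|>\eta t]\,\PP(|g|>\eta\sqrt\Lambda).
\end{multline*}
By (\ref{tail2}) this equals $\gamma s/(4(1-\eta)^2)+o(s)$ for small $\eta$. Letting $\eta\to0$ completes the proof. \hfill$\square$

The upper bound used only an upper bound on the tail. It therefore holds uniformly over symmetric unit-variance priors with $\PP(|x|>u)\le\gamma u^{-4}\log u$ for all $u\ge2$.

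\emph{Proof of Theorem~\ref{thB}(b).} For large $T$, take the symmetric prior with $\PP(|x|>u)=\gamma u^{-4}\log u$ for $u\ge T$. Put the remaining mass at two points $\pm a$, where $a\le1$ is fixed by the variance. Let $\kappa=1+\gamma/4+\varepsilon$. By the uniform upper bound, $\M(s)\le\kappa s$ for $s\le s_0$, with $s_0$ independent of $T$.

Revealing whether $|x|\ge T$ can only increase $\M$. For the uniform prior on $\pm1$, the map $\M$ is concave with slope one at zero \cite{DAM}. Hence $\M(s)\le s+\E[x^2;|x|\ge T]$. For large $T$ we conclude that $\M(s)\le\kappa s$ for all $s$.

We use the following theorem of \cite{LM}. For a prior with second moment one, the mutual information between $x$ and the off-diagonal entries of the Gaussian channel, divided by $n$, converges to
\[
\frac\lambda4-\sup_{q\ge0}\Big\{\frac12\int_0^{\lambda q}\M(s)\,ds-\frac{\lambda q^2}4\Big\}.
\]
For our prior the limit is $\lambda/4$ whenever $\lambda\kappa\le1$.

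Let $\lambda\kappa<1$. Suppose that an estimator $u$ has expected overlap at least $q>0$ along a subsequence. Since $\E\max_ix_i^2=o(n)$, the estimator $qn\,u_iu_j$ of $x_ix_j$ has mean squared error at most $1-q^2+o(1)$, on average over $i<j$.

Let $Y''$ be an independent off-diagonal Gaussian observation with Fisher information $\delta$, where $(\lambda+\delta)\kappa<1$. The Gaussian capacity bound gives
\[
I(x;Y''|Y)\le\delta n(1-q^2+o(1))/4 .
\]
It also gives $I(x;Y)\le\lambda n/4+o(n)$. Here each diagonal entry carries information $o(1)$, because $w_{ii}\to0$ in $L^1$. Adding the two bounds contradicts the limit $(\lambda+\delta)/4$ at Fisher information $\lambda+\delta$. \hfill$\square$

\section*{Appendix D}

\emph{Proof of Theorem~\ref{thC}(a).} Let $K=1/(384\lambda^2\gamma)\ge26$. Let $x_{(j)}$ be the $j$-th largest of the $|x_i|$, and define
\[
{\cal E}=\{x_{(j)}^4\le K\gamma n\log n/j\ \text{ for all }j\}.
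\]
For large $n$, (\ref{border}) shows that the expected number of coordinates above the $j$-th level is at most $j/K$. Therefore
\[
\PP({\cal E}^c)\le\sum_{j\ge1}(e/K)^j\le6/K\le2400\lambda^2\gamma .
\]

Let $\varphi(w)$ be the mean of the output. The monomials $\prod_{ij\in H}Y_{ij}$, indexed by graphs $H$ with loops allowed, are an orthonormal basis under ${\sf Q}$. The function $\varphi$ is odd and the signs of the $x_i$ are uniform given ${\cal E}$. So only graphs with all degrees even have nonzero mean under ${\sf P}(\cdot|{\cal E})$.

Take an independent copy $x'$, with its event ${\cal E}'$, and put $y_i=|x_ix_i'|$. Then
\[
{\rm Adv}_D({\cal E})^2=\PP({\cal E})^{-2}\,\E\Big[\one_{{\cal E}\cap{\cal E}'}\!\!\sum_{H\ {\rm even},\,|H|\le D}\ \prod_{ij\in H}\theta_{ij}\Big],
\]
where $\theta_{ij}=|\varphi(w_{ij})\varphi(w_{ij}')|\le\min(1,\lambda y_iy_j/n)$.

Let $J=\{i:y_i>n^{5/12}\}$ and $A=\sum_{i\in J}y_i$. Since $\E y_1^3<\infty$,
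\begin{equation}\label{Jsize}
\PP(|J|=k)\le(Cn^{-1/4})^k .
\end{equation}
On ${\cal E}\cap{\cal E}'$ with $|J|=k$, Cauchy--Schwarz gives
\begin{equation}\label{Abound}
A\le\sum_{j\le k}\sqrt{K\gamma n\log n/j}\le2\sqrt{K\gamma kn\log n}.
\end{equation}
We replace $\one_{{\cal E}\cap{\cal E}'}$ by the indicator of (\ref{Abound}), and condition on $J$ and on the coordinates in $J$. The other $y_i$ are then i.i.d., bounded by $n^{5/12}$, with second moment at most one.

For the edges of $H$ inside $J$ we use $\theta_{ij}\le1$. This is where the saturation of the channel enters. The number of choices for these edges is at most
\begin{equation}\label{count}
\min\big(2^{k^2},(k^2+1)^D\big)\le n^{k/16}.
\end{equation}
Indeed, use the first bound for $k\le(\log n)/16$. For larger $k$, use the second bound and the assumption on $D$.

For the other edges we use $\theta_{ij}\le\lambda y_iy_j/n$, and keep only the parity constraints outside $J$. Let $U=n^{-1/2}\sum_{i\notin J}s_iy_i$, with independent uniform signs $s_i$. Every monomial in the signs has nonnegative mean. The expected sum over these edges is therefore at most
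\begin{equation}\label{series}
\sum_{d\le D}\frac1{d!}\,\E\big(\lambda AU/\sqrt n+\lambda U^2\big)^d .
\end{equation}
For $|a|\le n^{1/12}$ we have $\E\cosh(aU)\le e^{a^2}$. Taking $a^2=m\le D$ gives $\E U^{2m}\le(2m)!\,(e/m)^m$. This is at most the corresponding moment of ${\cal N}(0,6)$, and the odd moments of $U$ vanish. So we may replace $U$ by this Gaussian in (\ref{series}) and complete the series. Using $\lambda\le1/24$ and (\ref{Abound}), we find that (\ref{series}) is at most
\[
(1-12\lambda)^{-1/2}e^{6\lambda^2A^2/n}\le(1-12\lambda)^{-1/2}n^{k/16}.
\]
Combining this with (\ref{Jsize}) and (\ref{count}),
\[
{\rm Adv}_D({\cal E})^2\le\PP({\cal E})^{-2}(1-12\lambda)^{-1/2}\sum_{k\ge0}(Cn^{-1/8})^k .
\]
The last sum is $1+o(1)$. \hfill$\square$

\emph{Proof of Theorem~\ref{thC}(b).} Let $k=\lceil\lambda\gamma\log n\rceil$. Maximize $\sum_{i<j}s_is_jY_{ij}$ over the vectors $s\in\{0,\pm1\}^n$ with $k$ nonzero entries. Under ${\sf Q}$, Hoeffding's inequality and a union bound show that the maximum is at most $(1+o(1))k^2/\sqrt{\lambda\gamma}$ with probability $1-o(1)$.

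Under ${\sf P}$, with probability $1-o(1)$, at least $k$ coordinates satisfy $x_i^4>\gamma n\log n/(8k)$. Give these coordinates their true signs. Each term then has mean at least $(1-o(1))/\sqrt8$, so the maximum is at least $(1-o(1))k^2/\sqrt{32}$. The two bounds separate when $\lambda\gamma>32$. \hfill$\square$

\emph{The Gaussian channel on the same event.} In the normalization (\ref{split}), which is obtained from the data by adding noise, one has \cite{KWB}
\[
{\rm Adv}_D({\cal E})^2=\sum_{d\le D}\frac1{d!}\,\E\Big[\Big(\frac{\lambda\la x,x'\ra^2}{2n}\Big)^d\,\Big|\,{\cal E}\cap{\cal E}'\Big].
\]
Take $k_0=16$ and $t_0$ as in Appendix~B. Given ${\cal E}$, at least $k_0$ coordinates exceed $t_0$ with probability at least $1/2$. The $k_0$ largest coordinates of $x$ and $x'$ have the same positions and signs with probability at least $(2n)^{-k_0}$. The rest of $\la x,x'\ra$ is symmetric, so by Jensen's inequality it can only increase the moments.

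The $d$-th term is therefore at least $\frac14(2n)^{-k_0}\mu^d/d!$, where $\mu=\lambda\gamma k_0\log n/16$. At $d=\lfloor\mu\rfloor=O(\log n)$ this diverges as soon as $\lambda\gamma>16$.

\end{document}
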